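# MONOTONE VARIATIONAL INEQUALITIES: STABILITY BY SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a monotone operator and $C$ a closed convex set in a reflexive Banach space, and suppose that $T+N_C$ is maximal monotone. Under this assumption McLinden described the parameters for which the associated variational inequality is solvable, and he characterized stable solvability. A short proof of both theorems is given. The problem is encoded in a single convex set, and solutions are read off from a separating hyperplane. No theorem about monotone operators is quoted. The method also removes auxiliary hypotheses from McLinden's weak feasibility criterion, which concerns asymptotically strictly monotone operators on sets with a bounded nontrivial section.

AMS Classification: 47H05, 47J20, 49J40.

Key Words: monotone operators, variational inequalities, stable solvability, barrier cone, separation theorem.

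## SIGNIFICANCE AND EXPLANATION

A variational inequality is stable when it has a solution for every small perturbation of its data vector. For maximal monotone problems, McLinden showed that stability can be decided by a feasibility test that does not require solving the problem. His proof, and the later routes to the result, draw on the general theory of maximal monotone operators. The proof given here needs only a first course in functional analysis.

---

**1. Introduction.** Throughout, $Z$ is a real reflexive Banach space, $W$ is its dual, and $\langle z,w\rangle$ is the pairing between them. We fix a nonempty closed convex set $C\subset Z$ and a monotone, possibly multivalued, operator $T$ from $Z$ into $W$. For $a\in W$, let $\Omega(a)$ be the solution set of the problem

$$
\left.\begin{array}{l}\text{find } x\in C \text{ and some } v\in T(x) \text{ with}\\ \langle z-x,\,v-a\rangle\ge 0\quad\text{for all } z\in C\cap\mathcal D(T).\end{array}\right\}\qquad \mathcal V(a)
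$$

Only $x$ is counted as the solution, and $\mathcal D$ denotes the set on which a multifunction is nonempty. The problem $\mathcal V(0)$ is *stable* if $0\in\operatorname{int}\mathcal D(\Omega)$.

Let $D$ be the barrier cone of $C$, and put

$$E:=\operatorname{conv}T(C)+D .$$

Assuming $T+N_C$ maximal monotone, McLinden [7, Theorem 3] proved that $\mathcal D(\Omega)$ and $E$ have the same closure, interior and relative interior. From this he obtained his characterizations of stability [7, Theorem 4]. Our purpose is to prove both theorems, in full, by a simpler argument.

The proof in [7] takes the essential step from a manuscript then in preparation, and it also uses Rockafellar's local boundedness theorem [12]. The shortest route we know in the later literature goes through a lemma of Brézis and Haraux [2], extended to reflexive spaces by Reich [11] and Chu [4]. Bùi [3, Corollary 5, Theorem 8 and Remark 9(iv)] gives a concise derivation of such range formulas from that lemma.

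The lemma itself contains the difficulty, however. Its usual proof solves a regularized inclusion by the Minty–Rockafellar surjectivity theorem [13], estimates the solutions, and lets the regularization vanish. Alternatively one can use the theory of the Fitzpatrick function; see [9] and [15, §31]. The characterizations of stability then call for the local boundedness theorem and its converse as well.

Here we construct a convex set $K\subset Z\times W\times\mathbb R$ whose projection on $W$ is exactly $E$. Separating $K$ from an explicit open convex set produces a solution of $\mathcal V(y)$, with $y$ as near as we please to any given point of $E$ (Lemma 2). This one step replaces the surjectivity theorem, the regularized inclusion and the estimate of its residual. We need no duality map, Fenchel duality, or fixed point or minimax theorem. The linear inequalities that describe solutions in terms of $K$ also give the boundedness and halfline assertions.

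Several ingredients have antecedents. Convexifying the triples $(z,w,\langle z,w\rangle)$ over a monotone graph is an idea found in Fitzpatrick [6], Simons [14] and Penot [8]. The closest relative of Lemma 2 is the proof of the surjectivity theorem by Simons and Zălinescu [16], which applies convex duality to the Fitzpatrick function and a squared norm. Perturbation by the norm itself appears, for example, in Borwein and Yao [1]. What we add is the incorporation of the support function of $C$ into the convex set, and the direct separation which this permits. Other borrowings are noted where they occur.

In §2 we introduce $K$, and in §3 we record the one fact needed about bounded sections. Section 4 contains the two theorems, followed by a version of [7, Theorems 5 and 5′] with fewer hypotheses.

We close this section with notation and prerequisites. Write $T(C):=\bigcup_{z\in C}T(z)$ and

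$$\sigma_C(d):=\sup_{z\in C}\langle z,d\rangle,\qquad D:=\{d\in W\mid \sigma_C(d)<\infty\}.$$

Thus $D$ is a convex cone containing $0$. The normal cone $N_C(z)$ is $\{d\mid\langle z,d\rangle=\sigma_C(d)\}$ for $z\in C$, and is empty otherwise. Interior relative to the closed affine hull is denoted by ri.

We use the separation theorem in the following form. If $A$ and $U$ are disjoint nonempty convex sets in a normed space and $U$ is open, then there are a continuous linear functional $\ell$ and a number $\alpha$ with $\ell\le\alpha$ on $A$ and $\ell>\alpha$ on $U$. The other tools are norm-preserving extension of functionals, the uniform boundedness principle, and weak sequential compactness of closed balls in reflexive spaces.

**2. The maximality assumption and a convex lifting.** As in [7], we assume from now on that

$$M:=T+N_C\quad\text{is maximal monotone.}\tag{2.1}$$

Thus $y\in M(x)$ whenever $\langle z-x,w-y\rangle\ge0$ for all $z$ and all $w\in M(z)$. In particular, $T(C)$ is nonempty. Replacing $T$ by $T-a$ preserves (2.1) and translates both $E$ and $\mathcal D(\Omega)$ by $-a$. We may therefore move any given parameter to the origin.

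Let $K$ be the set of all triples $(z,w,t)$ of the form

$$z=\sum_k\lambda_kz_k,\qquad w=\sum_k\lambda_kw_k+d,\qquad t\ge\sum_k\lambda_k\langle z_k,w_k\rangle+\sigma_C(d),\tag{2.2}$$

where the sums are finite, $z_k\in C$, $w_k\in T(z_k)$, $\lambda_k\ge0$, $\sum\lambda_k=1$ and $d\in D$. This set is convex, since it is the sum of a convex hull and $\{0\}\times\operatorname{epi}\sigma_C$. Its projection on $W$ is $E$.

Part (b) below is a form of Minty's familiar linearization of a monotone problem.

PROPOSITION 1. (a) *Every $(z,w,t)\in K$ satisfies $\langle z,w\rangle\le t$.*

(b) *The conditions $x\in\Omega(y)$ and $y\in M(x)$ are each equivalent to*

$$\langle x,w\rangle+\langle z,y\rangle-t\le\langle x,y\rangle\quad\text{for all }(z,w,t)\in K.\tag{2.3}$$

*In particular,*

$$\mathcal D(\Omega)\subset T(C)+D\subset E.\tag{2.4}$$

*Proof.* (a) In the notation of (2.2), monotonicity gives

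$$\sum_k\lambda_k\langle z_k,w_k\rangle-\langle z,w-d\rangle=\tfrac12\sum_{j,k}\lambda_j\lambda_k\langle z_j-z_k,w_j-w_k\rangle\ge0 .$$

Also $\langle z,d\rangle\le\sigma_C(d)$, because $z\in C$. Adding the two inequalities proves (a).

(b) Let $x\in\Omega(y)$, with $v\in T(x)$ as in $\mathcal V(y)$. Then $\langle z_k-x,w_k-y\rangle\ge\langle z_k-x,v-y\rangle\ge0$, so

$$\langle x,w_k\rangle+\langle z_k,y\rangle-\langle z_k,w_k\rangle\le\langle x,y\rangle .$$

Average over $k$ and add $\langle x,d\rangle-\sigma_C(d)\le0$ to obtain (2.3).

Next assume (2.3). If $w\in M(z)$, then $w=w_1+d$ with $w_1\in T(z)$ and $\sigma_C(d)=\langle z,d\rangle$. Hence $(z,w,\langle z,w\rangle)\in K$. For this triple, (2.3) says that $\langle z-x,w-y\rangle\ge0$. Therefore $y\in M(x)$, by (2.1).

Finally, if $y=v+d$ with $v\in T(x)$ and $d\in N_C(x)$, then $\langle z-x,v-y\rangle=\langle x-z,d\rangle\ge0$ for all $z\in C$. So $x\in\Omega(y)$. Since $N_C(x)\subset D$, (2.4) follows too. ∎

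Two facts can be read off from (2.3):

$$x\in\Omega(y),\ \ \langle u,w-y\rangle\le0\ \text{ for all } w\in E\quad\Longrightarrow\quad x+su\in\Omega(y)\ \text{ for all } s\ge0;\tag{2.5}$$

$$x_n\in\Omega(y_n),\ \ y_n\to y,\ \ (x_n)\text{ bounded}\quad\Longrightarrow\quad\Omega(y)\ne\emptyset .\tag{2.6}$$

For (2.5), add $s\langle u,w\rangle\le s\langle u,y\rangle$ to (2.3). For (2.6), pass to the limit in (2.3) along a weakly convergent subsequence of $(x_n)$.

**3. Sets $C$ with a bounded nontrivial section.** A *nontrivial section* of $C$ is a nonempty set

$$S=\{z\in C\mid\langle z,d\rangle\ge\sigma_C(d)-\varepsilon\},\qquad d\in W,\ \varepsilon>0 .$$

Sections enter only through the following well-known fact (cf. [7, §3]).

PROPOSITION 2. *If $C$ has a bounded nontrivial section, then $\operatorname{int}D\neq\emptyset$.*

*Proof.* Let $S$ be such a section. Since $S$ is nonempty, $\sigma_C(d)<\infty$. Choose $z_0\in C$ with $\langle z_0,d\rangle>\sigma_C(d)-\varepsilon/2$, and choose $r$ with $\|z-z_0\|<r$ on $S$.

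If $z\in C$ and $\rho:=\|z-z_0\|\ge r$, then $z_0+(r/\rho)(z-z_0)$ lies in $C\setminus S$. Hence $\langle z-z_0,d\rangle<-\varepsilon\rho/(2r)$, and so $\langle z-z_0,d+v\rangle\le0$ whenever $\|v\|\le\varepsilon/(2r)$. The remaining points of $C$ form a bounded set. Thus $d+v\in D$ for all such $v$. ∎

**4. Main results: solvability and stability.** We begin with a bound on solutions. The normalization in its proof is a standard device for local boundedness (cf. [5]).

LEMMA 1. *Suppose $0\in\operatorname{ri}E$. Let $V$ be the closed linear span of $E$, and let $|x|$ be the norm of $x\in Z$ as a functional on $V$. Then $|x|$ is uniformly bounded for $x\in\Omega(y)$ and $y$ near the origin.*

*Proof.* Consider all pairs $(x,y)$ with $x\in\Omega(y)$ and $\|y\|\le1$. Since $y\in V$ by (2.4), inequality (2.3) gives

$$\langle x,w\rangle\le t+\|z\|+|x|\,\|y\|\quad\text{for all }(z,w,t)\in K .$$

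The functionals $x/(1+|x|\,\|y\|)$ are therefore bounded above at each point of $E$. As $E$ contains a ball of $V$ about the origin, they are pointwise bounded on $V$. The uniform boundedness principle yields $c\ge1$ such that $|x|\le c(1+|x|\,\|y\|)$. Hence $|x|\le2c$ when $\|y\|\le1/(2c)$. ∎

The next lemma is the central step.

LEMMA 2. $E\subset\operatorname{cl}\mathcal D(\Omega)$.

*Proof.* By translation, it suffices to assume $0\in E$ and, given $\varepsilon>0$, to find $y\in\mathcal D(\Omega)$ with $\|y\|\le\varepsilon$. The open convex set

$$U:=\{(z,w,t)\mid \|w\|<\varepsilon,\ \ t<-\varepsilon\|z\|\}$$

is disjoint from $K$, by Proposition 1(a). By separation and reflexivity, there are $x\in Z$, $y\in W$ and $s,\alpha\in\mathbb R$ such that

$$\ell(z,w,t):=\langle x,w\rangle+\langle z,y\rangle-st$$

satisfies $\ell\le\alpha$ on $K$ and $\ell>\alpha$ on $U$.

Since $0\in E$, the set $K$ contains a point $(z,0,t)$. Lowering $t$ far enough moves this point into $U$, and hence increases $\ell$. So $s>0$, and we may take $s=1$.

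On the closure of $U$ we have $\ell\ge\alpha$. In particular,

$$\langle x,w\rangle+\langle z,y\rangle+\varepsilon\|z\|\ge\alpha\qquad\text{for all } z\in Z,\ \|w\|\le\varepsilon .$$

Taking $w=0$ and scaling $z$ shows that $\|y\|\le\varepsilon$. We may then take $z=0$ and $w=y$, which gives $\alpha\le\langle x,y\rangle$. Thus $\ell\le\langle x,y\rangle$ on $K$. This is (2.3), so $x\in\Omega(y)$. ∎

We can now prove McLinden's structure theorem [7, Theorem 3].

THEOREM 1. *Under (2.1), the three sets*

$$\mathcal D(\Omega),\qquad T(C)+D,\qquad \operatorname{conv}T(C)+D$$

*have the same closure, the same relative interior and the same interior.*

*Proof.* By (2.4) and Lemma 2, the sets are nested and have the same closure. They therefore have the same closed affine hull. Since $\operatorname{ri}E$ is open in that hull, the relative interiors agree once we show that $\operatorname{ri}E\subset\mathcal D(\Omega)$.

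By translation, let $0\in\operatorname{ri}E$. Lemma 2 provides $y_n\to0$ and $x_n\in\Omega(y_n)$. Use the notation of Lemma 1. Condition (2.3) for $(x_n,y_n)$ involves $x_n$ only through its restriction to $V$. Replacing $x_n$ by a norm-preserving extension of that restriction, we may assume $\|x_n\|=|x_n|$. Then $(x_n)$ is bounded by Lemma 1, and $\Omega(0)\neq\emptyset$ by (2.6).

If $\operatorname{int}E\ne\emptyset$, the common affine hull is $W$, so the interiors are the relative interiors. Otherwise all three interiors are empty. ∎

For $C=Z$, Theorem 1 says that the range of a maximal monotone operator has the same closure and relative interior as its convex hull. This classical fact is thus a consequence of the argument and is not used in it.

The characterizations of stability [7, Theorem 4] come next.

THEOREM 2. *Assume (2.1), and consider these conditions.*

(I) *$\Omega(0)$ is nonempty and bounded.*

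(II) *On some neighborhood of the origin, the sets $\Omega(a)$ are nonempty and uniformly bounded.*

(III) *$\Omega(0)$ is nonempty, and the sets $\Omega(a)$ are uniformly bounded on some neighborhood of the origin.*

(IV) $0\in\operatorname{int}\mathcal D(\Omega)$.

(V) $0\in\operatorname{int}(\operatorname{conv}T(C)+D)$.

(VI) $0\in\operatorname{conv}T(C)+\operatorname{int}D$.

(VII) $0\in T(C)+\operatorname{int}D$.

*Then*

$$\text{(I)}\Leftarrow\text{(II)}\Leftrightarrow\text{(III)}\Leftrightarrow\text{(IV)}\Leftrightarrow\text{(V)}\Leftarrow\text{(VI)}\Leftarrow\text{(VII)}.$$

*If $\operatorname{int}D\ne\emptyset$, and in particular if $C$ has a bounded nontrivial section, then all seven conditions are equivalent, and*

$$0\in\mathcal D(\Omega)\setminus\operatorname{int}\mathcal D(\Omega)\quad\Longrightarrow\quad\Omega(0)\text{ contains a halfline.}\tag{4.1}$$

*Proof.* It is immediate that (II) implies (I) and (III), and that (VII) ⇒ (VI) ⇒ (V). Theorem 1 gives (IV) ⇔ (V). These two conditions together imply (II), by Lemma 1 with $V=W$.

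To prove (III) ⇒ (IV), suppose the sets $\Omega(a)$ are uniformly bounded for $\|a\|<2\delta$, and let $\|b\|<\delta$. By reflexivity, the closed convex set $\operatorname{cl}E$ has a point $y$ nearest to $b$. Since $0\in E$, we have $\|y-b\|\le\|b\|$, so $\|y\|<2\delta$. Lemma 2 and (2.6) now show that $\Omega(y)\ne\emptyset$.

If $y\ne b$, separate $E$ from the open ball with center $b$ and radius $\|y-b\|$. Since $y$ is in the closure of this ball, we obtain $u\ne0$ with $\langle u,w-y\rangle\le0$ for all $w\in E$. By (2.5), the bounded set $\Omega(y)$ would contain a halfline. Hence $b=y\in\mathcal D(\Omega)$, which proves (IV).

Now let $\operatorname{int}D\ne\emptyset$. Then the convex set $E$ has nonempty interior. Consequently, if (V) fails, separation gives

$$u\neq0\quad\text{with}\quad\langle u,w\rangle\le0\ \text{ for all } w\in E.\tag{4.2}$$

Together with (2.5), this proves (4.1), and therefore (I) ⇒ (IV).

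Lastly, assume (IV) and pick $d\in\operatorname{int}D$. For small $\varepsilon>0$ we have $-\varepsilon d\in\mathcal D(\Omega)\subset T(C)+D$. Since $D+\varepsilon d\subset\operatorname{int}D$, condition (VII) follows. ∎

The proof of (III) ⇒ (IV) adapts an argument of Veselý [10, Theorem 1.14], with a nearest point in place of the Bishop–Phelps theorem. The halfline argument goes back to Rockafellar [12], and the last paragraph of the proof follows [7].

We finish with weak feasibility. Let $0^+C:=\{u\mid C+u\subset C\}$ be the recession cone of $C$, and let $(0^+C)^\circ$ be its polar, which contains $D$. Following [7], call $T$ *asymptotically strictly monotone on $C$* if for each $z\in C$ there is $\zeta\ge0$ such that $\langle z'-z,w'-w\rangle>0$ whenever

$$w\in T(z),\quad w'\in T(z'),\quad z'-z\in0^+C,\quad\|z'-z\|>\zeta,\quad w-w'\in(0^+C)^\circ .$$

An operator strictly monotone on $C$ has this property, with $\zeta=0$.

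THEOREM 3. *Assume (2.1). Suppose that $\operatorname{int}D\ne\emptyset$ and that $T$ is asymptotically strictly monotone on $C$. Then (I)–(VII) are equivalent to*

(VIII) $0\in\operatorname{conv}T(C)+\operatorname{cl}D$.

*Proof.* Clearly (VI) ⇒ (VIII). Suppose that (VIII) holds and (V) fails, and take $u$ as in (4.2). Then $\langle u,\cdot\rangle\le0$ on $T(C)$. The same holds on $\operatorname{cl}D$, because $D$ is a cone. So (VIII) forces $\langle u,w\rangle=0$ for some $z\in C$ and $w\in T(z)$.

Since $z\in\Omega(w)$, (2.5) shows that $z':=z+su$ belongs to $\Omega(w)$ for every $s\ge0$. The closed convex set $C$ contains this halfline, so $u\in0^+C$. By Proposition 1(b), there is $w'\in T(z')$ with

$$w-w'\in N_C(z')\subset D\subset(0^+C)^\circ .$$

But $w'\in E$, so $\langle z'-z,w'-w\rangle=s\langle u,w'\rangle\le0$. For large $s$, this contradicts asymptotic strict monotonicity. ∎

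Theorem 3 contains [7, Theorems 5 and 5′]. Those results assume in addition that $0^+C\neq\{0\}$, and that $T$ is either singlevalued and hemicontinuous on $C$, or maximal monotone with its domain suitably placed relative to $C$. Under the standing assumption (2.1), none of these additional hypotheses is needed.
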